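# Instrument Strength and Optimal Convergence Rates in Nonparametric Triangular Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper asks what plays the role of the concentration parameter in the nonparametric triangular model of Newey, Powell, and Vella. The answer is a sum formed from the characteristic function of the reduced form. It determines the minimax rate for the structural function, up to constants that do not depend on whether the instrument is discrete or continuous, strong or weak. We assume a bounded reduced form with finitely many unknown coefficients, a conditional density for the endogenous variables that is bounded below on a large ball, and Hölder smoothness of order at least one and above half the dimension. With $p$ endogenous variables and no covariates, almost every instrument with $p+4$ values gives the rate of exogenous regression, and no fixed instrument with fewer values does. If the reduced form can be chosen to shrink with the sample size, the required number falls to $\max\{p+1,4\}$. A suitably weak discrete instrument can therefore outperform every fixed one with the same number of values.

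Keywords: Control Functions, Discrete Instruments, Weak Instruments, Minimax Rates.

## 1. Introduction

In a linear simultaneous equations model one number, the concentration parameter, says how much an instrument reveals about the structure. This paper looks for the corresponding quantity when the structure is nonparametric. We use the model of Newey, Powell, and Vella (1999, henceforth NPV),

$$y=g_0(x,z_1)+\varepsilon,\quad x=\Pi_0(z)+u,\quad E[\varepsilon|u,z]=\lambda_0(u),\quad E[u|z]=0.\tag{1.1}$$

Here $x$ is $p\times1$, $z=(z_1,z_2)$, and $w=(x,z_1)$ has dimension $d$.

For functions of smoothness $s$, NPV give conditions under which their estimator attains Stone's (1982) squared-error rate $n^{-2s/(2s+d)}$. They require $(w,u)$ to have a density bounded away from zero on a rectangle, and hence continuous variation in the instrument. Su and Ullah (2008), Mammen, Rothe, and Schienle (2012), and, for a nonseparable first stage, Sunada (2026) also rely on continuous instruments. Han (2020) bounds the error of series estimators as the reduced form drifts toward a constant. Han, Lane, and Sokullu (2026) obtain minimax rates with weak instruments under the different restriction $E[\varepsilon|z]=0$. For discrete instruments, D'Haultfœuille and Février (2015), Torgovitsky (2015), and Newey and Stouli (2021) study identification in related triangular models. We know of no published lower bound for (1.1) that reflects the distribution of the instrument.

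We give matching upper and lower bounds. Without covariates, put $\kappa(t)=1-|Ee^{it'\Pi_0(z)}|^2$. Let $S(K)$ be the supremum of $\sum1/\kappa(t)$ over sets of frequencies $1\le\|t\|\le K$ spaced at least one apart. The optimal squared error has the order of

$$\min\Big\{1,\ \inf_{K\ge1}\big[K^{-2s}+S(K)/n\big]\Big\}.$$

The main conditions are that $s\ge1$ and $s>d/2$, that $\Pi_0$ is bounded, and that the conditional density of $x$ is bounded below on a ball much larger than the range of $\Pi_0$. The upper bound also needs a reduced form with finitely many coefficients, which is automatic when $z$ has finite support. The constants are uniform over instruments, and the estimator does not use $\kappa$.

Two consequences stand out. First, ill-posedness and dimension do not add in this model: only the larger affects the exponent of the rate. Hence a scalar $x$ needs only five instrument values for the exogenous rate, although the problem is then ill-posed. Second, reducing the strength of a discrete instrument can improve the rate.

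Several of our tools come from elsewhere. Johnstone and Raimondo (2004) connected minimax rates to Diophantine approximation in periodic deconvolution with a known boxcar kernel, and De Canditiis and Pensky (2006) showed that additional channels help. Those models are diagonal in the Fourier basis. In (1.1) the functions are not periodic, the design density is unknown, and the shifts are estimated. The main new step, Lemma A1, makes a function periodic while controlling each of its translation differences separately. Our estimator uses minimax linear weights, as in Donoho (1994) and Armstrong and Kolesár (2018). We analyze it by comparison with population weights, as do Hirshberg and Wager (2021).

Identification is treated in Section 2, the estimator in Section 3, and the rate formula in Section 4. Section 5 concerns confidence intervals and average derivatives, and Section 6 evaluates the formula for discrete instruments. The Appendix contains the proofs.

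## 2. Identification

Under (1.1), $E[y|x,z]=g_0(w)+\lambda_0(u)$. Let $B_r$ be the closed ball of radius $r$ in $\mathbb R^p$. Choose the units of $x$ so that $B_1$ contains both the region of interest and the range of $\Pi_0$. We estimate $g_0$ on $\mathcal W=B_1\times[0,1]^{d-p}$. Let $R=100p^3$, and let $F_2$ be the distribution of $z_2$.

Throughout, $s\ge1$ and $s>d/2$. The Hölder norm $|f|_s$ is the sum of the suprema of the derivatives of order less than $s$ and the Hölder constant, with exponent $s+1-\lceil s\rceil$, of the highest of them. It is taken over the whole space, with Euclidean norms, so it bounds the Lipschitz constant. For a pair $h=(\delta,\gamma)$ write $h(w,u)=\delta(w)+\gamma(u)$ and $|h|_s=|\delta|_s+|\gamma|_s$. Let $\mathcal H$ be the space of pairs with finite norm.

**Assumption 1:** $\|\Pi_0(z)\|\le1$, and $x$ has a conditional density with

$$M^{-1}1(\|x\|\le R)\le f(x|z)\le M(1+\|x\|)^{-p-1}.$$

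If $z_1$ is present, it takes values in $[0,1]^{d-p}$, the density of $z$ with respect to $dz_1F_2(dz_2)$ lies in $[M^{-1},M]$, and each $\Pi_0(\cdot,z_2)$ has an extension with Hölder norm at most $M$.

Nothing is assumed about $F_2$, and there is no rank condition. The disturbance $u$ may depend on $z$, and its density need not be continuous. If $u$ is standard normal and independent of $z$, the bounds on $f$ hold with one $M$ for every $\Pi_0$. We have not tried to make $R$ small.

**Assumption 2:** $\lambda_0(0)=0$, and there is a pair $h_0\in\mathcal H$ with $|h_0|_s\le H$ that agrees with $(g_0,\lambda_0)$ for $\|x\|\le R$ and $\|u\|\le R+1$.

The normalization is the one NPV use to fix the constant term.

To measure the variation supplied by the instrument, draw $z_1$ uniformly and $z_2,\tilde z_2$ from $F_2$, all independently, and define

$$\xi=\Pi_0(z_1,z_2)-\Pi_0(z_1,\tilde z_2),\qquad \kappa(t)=E[1-\cos(t'\xi)]=\tfrac12E|e^{it'\xi}-1|^2.\tag{2.1}$$

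Without covariates this is the function in Section 1. It is even and continuous, and the triangle inequality gives

$$\kappa(t+\tilde t)^{1/2}\le\kappa(t)^{1/2}+\kappa(\tilde t)^{1/2}.\tag{2.2}$$

Say that $g_0$ is identified if any two pairs that satisfy Assumption 2 and give the same $E[y|x,z]$ have the same structural function on $\mathcal W$.

**Theorem 2.1:** *Under Assumption 1, $g_0$ is identified if and only if $\kappa(t)>0$ for all $t\ne0$.*

When $\kappa(t)=0$ the instrument moves $t'x$ only by multiples of $2\pi$, so a wave of frequency $t$ can be passed between $g_0$ and $\lambda_0$. The idea that incommensurable shifts give identification is in D'Haultfœuille and Février (2015). Our concern is what happens when $\kappa$ is positive but sometimes small.

## 3. Estimation

**Assumption 3:** The data are i.i.d., $\mathrm{Var}(y|x,z)\le\sigma^2$, and $E[\|u\|^2|z]\le\sigma^2$. Also $\Pi_0(z)=\Gamma'q(z)$ for a known $L\times1$ vector $q(z)$ and an unknown matrix $\Gamma$.

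If $z$ has finite support, $q$ can be a vector of indicators and the reduced form is unrestricted. Otherwise the first stage is parametric, as in NPV's empirical model.

The first step computes least squares residuals $\hat u_i$ from a regression of $x_i$ on $q(z_i)$. For the second step, let $a(h)$ be a linear functional bounded by a multiple of $\sup_{\mathcal W}|\delta+\gamma(0)|$. For weights $\omega\in\mathbb R^n$ with $\omega_i=0$ whenever $\|x_i\|>R$, define

$$\hat b(\omega)=\sup_{|h|_s\le1}\Big|\sum_i\omega_ih(w_i,\hat u_i)-a(h)\Big|,\qquad \hat V=\min_\omega\{\|\omega\|^2+\hat b(\omega)^2\}.\tag{3.1}$$

The criterion is strictly convex. With $\hat\omega$ its minimizer, the estimator of $a(h_0)$ is $\hat a=\sum_i\hat\omega_iy_i$. The choice $a(h)=\delta(\bar w)+\gamma(0)$ defines $\hat g(\bar w)$.

This estimator uses $s$ but needs no bandwidth or density estimate. We do not study its numerical computation, and we make no claim about the rate of NPV's series estimator.

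## 4. Convergence Rates

Call $T\subset B_K\setminus\{0\}$ *admissible* for $K$ if distinct points of $T\cup\{0\}$ are at least one apart. With $1/0=\infty$, define

$$S(K)=\sup_{T\text{ admissible}}\ \sum_{t\in T}\frac1{\kappa(t)},\qquad \rho_n=\min\Big\{1,\inf_{K\ge1}\Big[K^{-2s}+\frac{S(K)}n\Big]\Big\},\tag{4.1}$$

and let $r_n=n^{-2s/(2s+d)}+\rho_n$. Since $\kappa\le2$, we have $S(K)\ge cK^p$, so without covariates $r_n$ has the order of $\rho_n$.

The constants in the next three theorems depend only on $(p,d,s,M,H,\sigma,L)$, and on $\epsilon$ where indicated. The theorems therefore also cover instruments that change with $n$.

**Theorem 4.1:** *Under Assumptions 1–3, for each $\epsilon>0$ there is $C_\epsilon$ such that for all $n$ and $\bar w\in\mathcal W$,*

$$\Pr\Big(\int_{\mathcal W}(\hat g-g_0)^2dw>C_\epsilon r_n\Big)\le\epsilon,\qquad \Pr\big([\hat g(\bar w)-g_0(\bar w)]^2>C_\epsilon r_n\big)\le\epsilon.$$

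**Theorem 4.2:** *Fix any distribution of $(x,z)$ satisfying Assumption 1, and let $y-E[y|x,z]$ be $N(0,\sigma^2)$ and independent of $(x,z)$. There is $c>0$ such that, for every $n$ and every estimator $\tilde g$, some $(g_0,\lambda_0)$ satisfying Assumption 2 has*

$$\Pr\Big(\int_{\mathcal W}(\tilde g-g_0)^2dw\ge cr_n\Big)\ge c.$$

*The estimator may depend on the distribution of $(x,z)$. The same bound holds for the squared error in estimating $g_0(\bar w)$, or $g_0(\bar w)-g_0(\tilde w)$, at suitable points of $\mathcal W$.*

Thus $r_n$ is the optimal rate for each instrument separately. The integrated loss includes the constant term, but the result for differences shows that the rate is not a product of the normalization.

The linear measure of strength appears at $K=1$. Without covariates, if $\|t\|=1$ then $\kappa(t)$ lies between $\frac23t'\mathrm{Var}(\Pi_0(z))t$ and $t'\mathrm{Var}(\Pi_0(z))t$. So $n/S(1)$ has the order of $n$ times the smallest eigenvalue of $\mathrm{Var}(\Pi_0(z))$. One can read $n/S(K)$ as the concentration parameter at resolution $1/K$.

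A uniform rate follows from the familiar device of taking medians. Split the sample into $\lceil8(d+1)\log n\rceil$ blocks of equal size $n_1\ge1$, discarding any remainder, and compute $\hat g$ on each. Let $\check g(w)$ be the median of these estimates at the nearest point of a minimal $1/n$-net of $\mathcal W$.

**Theorem 4.3:** *Under Assumptions 1–3, $\sup_{\mathcal W}|\check g-g_0|^2\le Cr_{n_1}$ with probability at least $1-C/n$.*

Whenever $r_n$ has the exogenous order, this is Stone's optimal uniform rate.

To evaluate $r_n$ for a fixed instrument, suppose that for some $\underline\kappa>0$ and $\alpha\ge0$,

$$\kappa(t)\ge\underline\kappa\|t\|^{-2\alpha}\quad\text{for }\|t\|\ge1.\tag{4.2}$$

This is a weak Cramér condition in the sense of Angst and Poly (2017). It holds with $\alpha=0$ if the law of $\xi$ has an absolutely continuous component. By Lemma A4, a unit change in $g_0$ at frequency $t$ can be offset by $\lambda_0$, leaving a change of mean square $O(\kappa(t))$ in the regression. So $\alpha$ is a degree of ill-posedness.

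**Theorem 4.4:** *If (4.2) holds then*

$$r_n=O\big(n^{-2s/(2s+\max\{d,2\alpha\})}\big),$$

*except that $n$ is replaced by $n/\log n$ when $2\alpha=d=p$. If $\kappa(t)=O(\|t\|^{-2\alpha})$ along an unbounded sequence of $t$, then $r_n\ge cn^{-2s/(2s+\max\{d,2\alpha\})}$ for some $c>0$ and infinitely many $n$.*

In mildly ill-posed instrumental regression the corresponding denominator is $2s+d+2\alpha$ (Chen and Reiss, 2011). Here ill-posedness of degree below $d/2$ costs nothing. The reason is (2.2). The difference of two poorly identified frequencies is poorly identified, so such frequencies must be far apart.

## 5. Inference

Whether $\kappa$ vanishes somewhere can depend on arbitrarily small changes in $\Pi_0$. It is therefore useful to have an interval whose validity does not rest on identification.

**Theorem 5.1:** *Under Assumptions 1–3, for every $n$ the interval*

$$\hat a\pm\hat V^{1/2}\big\{\sigma(2/\epsilon)^{1/2}+H(1+2L\sigma^2/\epsilon)^{1/2}\big\}$$

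*contains $a(h_0)$ with probability at least $1-\epsilon$. For $a(h_0)=g_0(\bar w)$, $\hat V=O_p(r_n)$.*

The interval is conservative and requires the bounds $H$ and $\sigma$. Its length adjusts to the instrument automatically.

Next consider the weighted average derivative $a(h)=\int v(w)[\partial\delta(w)/\partial x_j]dw$, where $v$ is infinitely differentiable with compact support in the interior of $\mathcal W$.

**Theorem 5.2:** *If Assumptions 1–3 hold and (4.2) holds for some $\alpha$, then for this functional $\hat a-a(h_0)=O_p(n^{-1/2})$ and $\hat V=O_p(n^{-1})$.*

## 6. Discrete Instruments

Suppose there are no covariates and $z$ takes $J$ values, each with positive probability. Let $\mu=(\mu_0,\dots,\mu_{J-1})\in B_1^J$ list the values of $\Pi_0$. Under Assumptions 1–3, the following statements about $r_n$ are statements about the minimax rate. We first hold $\mu$ and the probabilities fixed and let constants depend on them.

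**Theorem 6.1:**

*(a) If $J\le p+1$, then $g_0$ is not identified.*

*(b) If $J=p+2$, then $r_n\ge cn^{-2s/(2s+2p)}$ for every $\mu$.*

*(c) If $J=p+3$, then $r_n\ge c(\log n/n)^{2s/(2s+p)}$ for every $\mu$.*

*(d) If $J\ge p+4$, then $r_n\asymp n^{-2s/(2s+p)}$ for Lebesgue almost every $\mu$.*

*The orders in (b) and (c) are attained by some $\mu$, and up to a power of $\log n$ by almost every $\mu$. For $J\ge p+2$, almost every $\mu$ satisfies (4.2) for some $\alpha$.*

For scalar $x$, the five values $(0,1,\sqrt2,\sqrt3,\sqrt6)/3$ satisfy (4.2) with $\alpha=1/3$ and give the exogenous rate. Equally spaced values never identify $g_0$, however many there are. Almost any three values give $\sqrt n$-consistent average derivatives in Theorem 5.2.

The threshold has a simple explanation. The first $p+1$ values determine $g_0$ up to a periodic function. The other $m=J-p-1$ values must recover that function, at a cost resembling $\int_{[-1,1]^m}\|\theta\|^{-2}d\theta$. This integral is finite exactly when $m\ge3$. It is the integral behind Pólya's theorem on the transience of random walks.

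Two extensions are immediate. Covariates that enter $\Pi_0$ additively leave $\kappa$ unchanged, so when $d>p$ almost any $p+3$ values give the exogenous rate. Also, NPV note the difficulty of allowing a discrete instrument with infinitely many values. Without covariates one can keep the observations from any $p+4$ of those values and apply (d).

An experimenter may be able to choose the reduced form, for example through the sizes of randomized subsidies. Let $r_n^*(J)$ be the infimum of $r_n$ over all distributions of $\Pi_0(z)$ on at most $J$ points of $B_1$. For $J\le p$ it is at least one, because $\kappa$ vanishes on a line.

**Theorem 6.2:** *If $J\ge p+1$, then*

$$r_n^*(J)\asymp\begin{cases}n^{-2s/(2s+2)},&J=2,\\ (\log n/n)^{2s/(2s+p)},&J=3,\\ n^{-2s/(2s+p)},&J\ge4.\end{cases}$$

*Each order is attained by multiplying a fixed reduced form by a factor $\phi_n\to0$.*

For $p+1\le J\le p+3$ these rates are strictly faster than that of any fixed instrument with $J$ values. Shrinking the reduced form loses information at low frequencies. It also pushes the other near-zeros of $\kappa$ out to frequencies where smoothness makes them less harmful.

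The binary case shows the tradeoff. With equally likely values $0$ and $\phi$, we have $\kappa(t)=(1-\cos\phi t)/2$. So $S(K)\asymp\phi^{-2}$ for $K\le\pi/\phi$, and $S(K)=\infty$ for $K\ge2\pi/\phi$. Therefore

$$r_n\asymp\min\{1,\ \phi^{2s}+1/(n\phi^2)\},$$

and the best first-stage effect has order $n^{-1/(2s+2)}$.

## Appendix

The letters $C$ and $c$ denote positive constants depending only on $(p,d,s,M,H,\sigma,L)$. Where an instrument, matrix, or weight function is held fixed, they may also depend on it. Let $\tau=1(\|x\|\le R)$, $\|h\|^2=E[\tau h(w,u)^2]$, and $\ell=16p^2$. We prove four lemmas and then the theorems.

**Lemma A1:** *Let $|\gamma|_s<\infty$, $\epsilon>0$, and $D(v)=\epsilon+\|\gamma(\cdot+v)-\gamma\|_{L^2(B_{R-1})}$. There are a matrix $W$ with singular values in $[\ell/2,3\ell/2]$ and a $W\mathbb Z^p$-periodic function $G$ such that $G=\gamma$ on $B_2$, $|G|_s\le C|\gamma|_s$, and, for $Q=W[-\frac12,\frac12]^p$,*

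$$\|G(\cdot+v)-G\|_{L^2(Q)}\le CD(v)\quad\text{for every }v\in B_2.$$

Proof: We first choose periods along which $\gamma$ changes little, by the column pivoting of Businger and Golub (1965). Let $V_0=\{0\}$. For $j=1,\dots,p$, let $v_j$ maximize $\mathrm{dist}(v,V_{j-1})/D(v)$ over $B_2$, call the maximum $\beta_j>0$, and set $V_j=\mathrm{span}(v_1,\dots,v_j)$. Then

$$\mathrm{dist}(v,V_{j-1})\le\beta_jD(v),\qquad v\in B_2.\tag{A.1}$$

Use as coordinates the Gram–Schmidt basis $e_1,\dots,e_p$ of the $v_j$. By (A.1), the matrix with columns $v_l/D(v_l)$ equals $\mathrm{diag}(\beta)U$, where $U$ is upper triangular with unit diagonal and entries at most one in absolute value. Hence $\|U^{-1}\|\le C$, and

$$\ell e_j=\sum_{l\le j}a_{lj}v_l\quad\text{with}\quad|a_{lj}|D(v_l)\le C/\beta_j.$$

Round $a_{lj}$ toward zero to an integer $n_{lj}$, and define $W$ by $We_j=\sum_{l\le j}n_{lj}v_l$. Then $W$ is upper triangular and $\|W-\ell I\|\le2p^{3/2}\le\ell/2$, which gives the bounds on the singular values. Since $W^{-1}$ is also upper triangular, for $v\in B_2$ and $\zeta=W^{-1}v$,

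$$|\zeta_j|\le(2/\ell)\,\mathrm{dist}(v,V_{j-1})\le\min\{1/4,\ \beta_jD(v)\}.\tag{A.2}$$

Join $0$ to $We_j$ by a path with $|n_{lj}|$ steps $\pm v_l$ for each $l$. To do so, round $bn_{lj}$ toward zero as $b$ runs from $0$ to $1$, changing one coefficient at a time. All vertices are within $2p$ of the segment from $0$ to $We_j$, and so lie in $B_{2\ell}$. As $3p\ell+2\ell\le R-1$, the triangle inequality gives

$$\|\gamma(\cdot+We_j)-\gamma\|_{L^2(B_{3p\ell})}\le\sum_l|n_{lj}|D(v_l)\le C/\beta_j.\tag{A.3}$$

Now take a smooth $\chi_1\ge0$ that vanishes outside $(-\frac34,\frac34)$ and whose integer translates sum to one. Put $\chi(\theta)=\prod_j\chi_1(\theta_j)$ and

$$G(u)=\sum_{k\in\mathbb Z^p}\chi(W^{-1}u+k)\gamma(u+Wk).$$

This function is periodic and has $|G|_s\le C|\gamma|_s$. By (A.2), only $k=0$ contributes on $B_2$, so $G=\gamma$ there. For $u\in Q$ and $\theta=W^{-1}u$,

$$\begin{aligned}G(u+v)-G(u)={}&\sum_k\chi(\theta+\zeta+k)[\gamma(u+Wk+v)-\gamma(u+Wk)]\\&+\sum_j\zeta_j\int_0^1\sum_k\partial_j\chi(\theta+b\zeta+k)[\gamma(u+Wk)-\gamma(u+Wk-k_jWe_j)]\,db.\end{aligned}$$

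The last term in the second line may be subtracted because it does not depend on $k_j$, while $\partial_j\chi$ sums to zero over $k_j$. Only $k\in\{-1,0,1\}^p$ contribute, and for these $u+Wk\in B_{3p\ell}$. The first line has $L^2(Q)$ norm at most $CD(v)$. By (A.3) and (A.2), the second has norm at most $C\sum_j|\zeta_j|/\beta_j\le CD(v)$. QED.

**Lemma A2:** *Under Assumption 1, for $h\in\mathcal H$, $\bar w\in\mathcal W$, and $K,N\ge1$ with $S(K)<\infty$,*

$$|\delta(\bar w)+\gamma(0)|\le C\big\{(N^{d/2}+S(K)^{1/2})\|h\|+(N^{-s}+K^{-s})|h|_s\big\}.$$

Proof: For $u=x-\Pi_0(z_1,z_2)$,

$$\gamma(u+\xi)-\gamma(u)=h(w,x-\Pi_0(z_1,\tilde z_2))-h(w,x-\Pi_0(z_1,z_2)).$$

Also $u\in B_{R-1}$ implies $x\in B_R$. The density lower bounds therefore give $E[D(\xi)^2]\le C(\|h\|+\epsilon)^2$.

Let $G_t$, for $t\in\Lambda=2\pi(W')^{-1}\mathbb Z^p$, be the Fourier coefficients of the function in Lemma A1. Apply that lemma with $v=\xi$, use Parseval's identity, and take expectations to obtain

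$$\sum_{t\in\Lambda}\kappa(t)|G_t|^2\le C(\|h\|+\epsilon)^2.\tag{A.4}$$

Points of $\ell\Lambda$ are at least one apart, and $\kappa(\ell t)\le\ell^2\kappa(t)$ by (2.2). So the sum of $1/\kappa(t)$ over nonzero $t\in\Lambda\cap B_{K/\ell}$ is at most $\ell^2S(K)$.

Take a smooth even $\psi$ with values in $[0,1]$, equal to one near zero and vanishing outside $B_1$. Let $G^K(u)=\sum_t\psi(\ell t/K)G_te^{it'u}$. This is the convolution of $G$ with a rapidly decreasing kernel of bandwidth $\ell/K$ that integrates to one and has all other moments zero. Hence $\sup|G-G^K|\le CK^{-s}|h|_s$. By (A.4) and the Cauchy–Schwarz inequality, $\sup|G^K-G_0|\le CS(K)^{1/2}(\|h\|+\epsilon)$. Using $G=\gamma$ on $B_2$ and letting $\epsilon\to0$,

$$\sup_{B_2}|\gamma-\gamma(0)|\le\Theta:=C\{S(K)^{1/2}\|h\|+K^{-s}|h|_s\}.$$

For $w\in\mathcal W$ we have $u\in B_2$, so $|\delta(w)+\gamma(0)|\le|h(w,u)|+\Theta$. Let $\mathcal D=\bar w+(\mathcal W-\bar w)/N$, which is contained in $\mathcal W$ by convexity. The root mean square of $\delta+\gamma(0)$ over $\mathcal D$ is at most $CN^{d/2}\|h\|+\Theta$. On $\mathcal D$ this function is within $CN^{-s}|h|_s$ of its Taylor polynomial at $\bar w$. For polynomials of fixed degree, the supremum over $\mathcal D$ is at most $C$ times the root mean square, because $\mathcal D$ is a scaled copy of $\mathcal W$. The conclusion follows. QED.

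For the next lemma let $\Delta^2=\sum_i\|\hat u_i-u_i\|^2$. If $P$ is the first-step projection matrix, Assumption 3 gives

$$E\Delta^2=E\sum_iP_{ii}\|u_i\|^2\le L\sigma^2.\tag{A.5}$$

**Lemma A3:** *Under Assumptions 1–3, with $\eta_i=y_i-E[y_i|x_i,z_i]$,*

$$\Big|\hat a-a(h_0)-\sum_i\hat\omega_i\eta_i\Big|\le H(1+\Delta^2)^{1/2}\hat V^{1/2}.\tag{A.6}$$

*If also $|a(h)|\le r^{1/2}(\sqrt n\|h\|+|h|_s)$ for all $h\in\mathcal H$, then for every $\bar\Delta>0$,*

$$E\big[1(\Delta\le\bar\Delta)\{(\hat a-a(h_0))^2+\hat V\}\big]\le C(1+\bar\Delta)^4r.$$

Proof: Define $b(\omega)$ as in (3.1) with $u_i$ in place of $\hat u_i$. The Lipschitz bound gives $|b(\omega)-\hat b(\omega)|\le\Delta\|\omega\|$. The left side of (A.6) is at most $Hb(\hat\omega)\le H\{\hat b(\hat\omega)+\Delta\|\hat\omega\|\}$, which proves (A.6).

For the second claim, embed $\mathcal H$ in $L^2\times\mathcal H$ by $h\mapsto(\tau h(w,u),h)$, where $L^2$ refers to the distribution of $(x,z)$. Give the product the norm $\sqrt n\|\cdot\|_{L^2}+|\cdot|_s$. The Hahn–Banach and Riesz theorems yield $\nu(x,z)$ with

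$$E\nu^2\le nr,\qquad|a(h)-E[\nu\tau h(w,u)]|\le r^{1/2}|h|_s.$$

The weights $\omega_i^*=\nu(x_i,z_i)\tau_i/n$ satisfy $E\|\omega^*\|^2\le r$ and $b(\omega^*)\le r^{1/2}+Z$, where

$$Z=\sup_{|h|_s\le1}\Big|\sum_i\omega_i^*h(w_i,u_i)-E[\nu\tau h(w,u)]\Big|.$$

We bound $Z$ by symmetrization, chaining, and the entropy of Hölder balls (van der Vaart and Wellner, 1996, Lemma 2.3.1, Corollary 2.2.5, and Theorem 2.7.1). Given the data, the symmetrized sum is sub-Gaussian for the metric $\|\omega^*\|\sup|h-\tilde h|$, with the supremum over $\|x\|\le R$, $z_1\in[0,1]^{d-p}$, and $\|u\|\le R+1$. In that supremum norm the unit ball has log covering number at most $C\epsilon^{-d/s}$. Its square root is integrable at zero because $s>d/2$. Thus $EZ^2\le CE\|\omega^*\|^2\le Cr$.

Since $\hat\omega$ is the minimizer,

$$\hat V\le2(1+\Delta^2)\{\|\omega^*\|^2+b(\omega^*)^2\},$$

and the term in braces has expectation at most $Cr$. Given all $(x_i,z_i)$, the sum $\sum_i\hat\omega_i\eta_i$ has mean zero and variance at most $\sigma^2\hat V$. Combining these facts with (A.6) completes the proof. QED.

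**Lemma A4:** *Suppose Assumption 1 holds, $T$ is admissible for $K$, and $c_t\ge0$ with $\sum_Tc_t=1$. There is $h=(\delta,\gamma)$ with $\gamma(0)=0$ such that $\delta$ vanishes somewhere in $\mathcal W$ and*

$$|h|_s\le CK^s,\qquad E[h(w,u)^2]\le C\sum_Tc_t^2\kappa(t),\qquad\int_{\mathcal W}\delta\,dw\ge c.$$

Proof: By (2.1) and Fubini's theorem there is $z_2^*$ such that $\Pi^*(z_1)=\Pi_0(z_1,z_2^*)$ satisfies

$$\sum_Tc_t^2\int|e^{it'\Pi_0(z)}-e^{it'\Pi^*(z_1)}|^2dz_1F_2(dz_2)\le2\sum_Tc_t^2\kappa(t).\tag{A.7}$$

Put $\gamma(u)=\sum_Tc_t(\cos t'u-1)$ and $\delta(w)=-\gamma(x-\Pi^*(z_1))$. The bound on $|h|_s$ follows from the chain rule and $s\ge1$. Also $\delta=0$ at $x=\Pi^*(z_1)$. The characteristic function of the uniform law on $B_1$ has modulus at most $1-c$ for $\|t\|\ge1$, which gives the bound on $\int\delta$.

Next let $\Psi\ge0$ be a scaled product of Fejér kernels that is at least one on the unit cube and whose Fourier transform vanishes for $\|t\|\ge1$. For any coefficients $b_t$ and any $k$,

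$$\int\Big|\sum_Tb_te^{it'x}\Big|^2\Psi(x-k)dx=\Big(\int\Psi\Big)\sum_T|b_t|^2.$$

Since $f(x|z)\le C\sum_{k\in\mathbb Z^p}(1+\|k\|)^{-p-1}\Psi(x-k)$, it follows that $E[|\sum_Tb_te^{it'x}|^2\,|\,z]\le C\sum_T|b_t|^2$. Now $h(w,u)$ is the real part of such a sum, with $b_t=c_t(e^{-it'\Pi_0(z)}-e^{-it'\Pi^*(z_1)})$. Integrate over $z$ and use (A.7). QED.

**Proof of Theorem 2.1:** If $\kappa$ is positive away from zero, then $S(K)<\infty$ for all $K$ by continuity. Apply Lemma A2 to the difference of two equivalent pairs and let $K,N\to\infty$. Conversely, suppose $\kappa(t)=0$ for some $t\neq0$. By (2.2) we may replace $t$ by an integer multiple with $\|t\|\ge1$. A small multiple of the pair in Lemma A4, with $T=\{t\}$, satisfies Assumption 2 and gives the same regression as the zero pair. QED.

**Proof of Theorem 4.1:** Take $N=n^{1/(2s+d)}$ and a nearly minimizing $K$ in Lemma A2. The hypothesis of Lemma A3 then holds with $r=Cr_n$ for every $\bar w$. If $\rho_n=1$ it holds trivially. The bound of Lemma A3 can also be integrated over $\bar w$. Choose $\bar\Delta^2=2L\sigma^2/\epsilon$, and use (A.5) and Markov's inequality. QED.

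**Proof of Theorem 4.2:** It suffices to treat the two terms of $r_n$ separately. For the first, set $\lambda_0=0$, which leaves an ordinary Gaussian regression on $w$. The standard constructions with disjoint bumps give the lower bound $cn^{-2s/(2s+d)}$, with probability at least $c$, for integrated and pointwise loss (Stone, 1982; Tsybakov, 2009, Sections 2.5–2.6). They use the design only through an upper bound on the density of $w$. For a difference, take one point at the center of the bump and one outside it.

For the second term, define $K$ by $K^{-2s}=\rho_n/2$. Then $S(K)\ge n\rho_n/2$ by (4.1), so some admissible $T$ has $\sum_T1/\kappa(t)\ge n\rho_n/4$. Take $c_t$ proportional to $1/\kappa(t)$, or put all weight on a zero of $\kappa$ if $T$ contains one. In either case $\sum_Tc_t^2\kappa(t)\le4/(n\rho_n)$.

Multiply the pair in Lemma A4 by $c_1\rho_n^{1/2}$. The result has Hölder norm at most $Cc_1$. The Kullback–Leibler divergence between its sample distribution and that of the zero pair is at most $Cc_1^2$. For small $c_1$, Assumption 2 holds and Pinsker's inequality bounds the total variation distance by $1/2$.

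The two structural functions differ by at least $c\rho_n^{1/2}$ on average over $\mathcal W$, hence in $L^2(\mathcal W)$ and at some point, and they agree at another point. In each of the three losses, any estimator therefore errs by at least half the separation with probability at least $1/4$ under one of the two pairs. QED.

**Proof of Theorem 4.3:** Apply Theorem 4.1 with $\epsilon=1/4$ to each block. By Hoeffding's inequality, the squared error of the median at a given point exceeds $Cr_{n_1}$ with probability at most $n^{-d-1}$. The net has at most $Cn^d$ points, and moving to the nearest one changes $g_0$ by at most $H/n$. QED.

**Proof of Theorem 4.4:** We show that if (4.2) holds for $1\le\|t\|\le2K$, then

$$S(K)\le C\underline\kappa^{-1}K^p\sum_{j\ge0:\,2^j\le K}2^{(2\alpha-p)j},\tag{A.8}$$

where $C$ depends only on $p$ and $\alpha$. The case $\alpha=0$ is immediate. Otherwise, for admissible $T$ let

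$$T_j=\{t\in T:\kappa(t)<\underline\kappa2^{-2\alpha j}/4\}.$$

By (2.2) and (4.2), distinct points of $T_j\cup\{0\}$ are more than $2^j$ apart. So $T_j$ is empty if $2^j\ge K$, and otherwise has at most $C(K/2^j)^p$ points. Summing over $T\setminus T_0$ and the sets $T_j\setminus T_{j+1}$ gives (A.8).

Thus $S(K)=O(K^{\max\{p,2\alpha\}})$, with an extra factor $\log 2K$ if $2\alpha=p$. Optimizing over $K$ gives the upper bound. When $d>p$, the logarithm is absorbed by the first term of $r_n$.

For the converse, (4.1) gives $\rho_n\ge\min\{\|t\|^{-2s},1/(n\kappa(t))\}$ whenever $\|t\|\ge1$. Take $n=\lceil\|t\|^{2s+2\alpha}\rceil$ along the given sequence. QED.

**Proof of Theorem 5.1:** By (A.5) and the conditional Chebyshev inequality, each of the events $\Delta^2>2L\sigma^2/\epsilon$ and $|\sum_i\hat\omega_i\eta_i|>\sigma(2\hat V/\epsilon)^{1/2}$ has probability at most $\epsilon/2$. Coverage follows from (A.6). The order of $\hat V$ follows from Lemma A3 as in the proof of Theorem 4.1. QED.

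**Proof of Theorem 5.2:** Let $\varphi=-\partial v/\partial x_j$ and $\bar\varphi(u)=\int\varphi(u+\Pi_0(z),z_1)dz_1F_2(dz_2)$. Integration by parts gives

$$a(h)=\int\varphi(w)h(w,x-\Pi_0(z))\,dw\,F_2(dz_2)-\int\bar\varphi(u)\gamma(u)du.$$

The first term is at most $C\|h\|$ in absolute value. The function $\bar\varphi$ is smooth, is supported in $B_2$, and integrates to zero. So the second integral equals $\sum_{t\in\Lambda\setminus\{0\}}G_t\int\bar\varphi(u)e^{it'u}du$. These Fourier integrals decay faster than any power of $\|t\|$, while $\kappa(t)\ge\ell^{-2}\kappa(\ell t)\ge c\|t\|^{-2\alpha}$. By (A.4) and the Cauchy–Schwarz inequality, with $\epsilon\to0$, we obtain $|a(h)|\le C\|h\|$. Apply Lemma A3 with $r=C/n$. QED.

The remaining proofs use some Diophantine approximation. For an $m\times p$ matrix $A$ and $k\in\mathbb Z^p$, let $\epsilon_k$ be the distance from $Ak$ to $\mathbb Z^m$ in the maximum norm. Put $\Sigma_b(N)=\sum_{0<|k|_\infty\le N}\epsilon_k^{-b}$.

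The matrix $A$ is *badly approximable* if $\epsilon_k\ge c\|k\|^{-p/m}$ for all $k\ne0$. Such matrices exist for all $m,p\ge1$ (Schmidt, 1969). For $p=1$, a column is badly approximable if its entries, together with $1$, form a basis of a real number field (Schmidt, 1980, Chapter II). This covers the five-point example in Section 6.

**Lemma A5:** *Let $N\ge2$ be an integer. (i) For every $A$, $\Sigma_2(N)\ge N^{2p}$ if $m=1$, and $\Sigma_2(N)\ge cN^p\log N$ if $m=2$, with $c$ independent of $A$. (ii) If $A$ is badly approximable and $b>0$, then $\Sigma_b(N)\le C\sum_{1\le l\le(3N)^p}(N^p/l)^{b/m}$.*

Proof: Divide the $m$-torus into $I^m$ equal boxes, and place in them the points $Ak$ for $k\in\{0,\dots,N\}^p$. Differences within the fullest box give at least $(N+1)^pI^{-m}-1$ nonzero $k$ with $|k|_\infty\le N$ and $\epsilon_k\le1/I$. For $m=1$ take $I=N^p$. For $m=2$ take $I=2^j$ for each $j\ge0$ with $4^j\le N^p/2$, and use

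$$\epsilon_k^{-2}\ge\tfrac34\sum_j4^j1(\epsilon_k\le2^{-j}).$$

Each $j$ contributes at least $3N^p/8$, proving (i).

In (ii), the points $Ak$ with $|k|_\infty\le N$, including zero, are $cN^{-p/m}$ apart on the torus. So the $l$th smallest $\epsilon_k$ with $k\neq0$ is at least $c(l/N^p)^{1/m}$. QED.

**Proof of Theorem 6.1:** If the differences $\mu_j-\mu_0$ do not span $\mathbb R^p$, then $\kappa$ vanishes on a line and $\rho_n=1$. Otherwise relabel so that the first $p$ differences form a basis. Let the rows of $A$ be the coordinates of the other $m=J-p-1$ differences in that basis.

Define the invertible linear map $\theta(t)$ by $\theta_l=t'(\mu_l-\mu_0)/2\pi$ for $l\le p$, and let $k$ be the integer vector nearest $\theta(t)$. Since $\kappa$ is a positive combination of the terms $1-\cos t'(\mu_j-\mu_l)$, it has the order of the squared distance from $(\theta,A\theta)$ to the integers. Hence

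$$\kappa(t)\asymp\|\theta(t)-k\|^2+\epsilon_k^2,\tag{A.9}$$

with $\epsilon_k=0$ if $m=0$. Part (a) now follows from Theorem 2.1.

Because $\|\mu_l-\mu_0\|\le2$, the points with $\theta(t)\in\mathbb Z^p$ are at least one apart. Thus $S(CN)\ge c\Sigma_2(N)$, and Lemma A5(i) gives the lower bounds in (b) and (c).

By (A.9), a bound $\epsilon_k\ge c\|k\|^{-\alpha}$ for all $k\neq0$ implies (4.2). For badly approximable $A$, Theorem 4.4 with $\alpha=p/m$ shows that (b) and (c) are attained.

If $A$ is uniform on a unit cube and $k\ne0$, then $Ak$ is uniform on the torus. The Borel–Cantelli lemma therefore gives, for almost every $A$,

$$\epsilon_k\ge c\|k\|^{-p/m}\{\log(2\|k\|)\}^{-2/m}\quad\text{for all }k\ne0.$$

By Fubini's theorem this holds for almost every $\mu$. Then (A.8) applies with $\alpha=p/m$ and $\underline\kappa=c(\log2K)^{-4/m}$, giving (b) and (c) up to logarithms. Also (4.2) holds for every $\alpha>p/m$. When $m\ge3$ we can take $\alpha<p/2$, which proves (d). QED.

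**Proof of Theorem 6.2:** For the lower bounds, let $A$ have the $J-1$ rows $(\mu_j-\mu_0)'/2\pi$. Then $\kappa(k)\le C\epsilon_k^2$ for $k\in\mathbb Z^p$, with an absolute constant, so $S(\sqrt pN)\ge c\Sigma_2(N)$. Lemma A5(i) gives the bounds for $J=2$, where $p=1$, and for $J=3$. The bound for $J\ge4$ is part of the definition of $r_n$.

For the upper bounds, fix an affinely spanning configuration with equal probabilities, with $A$ and $\theta$ as in (A.9). Multiply it by $\phi\le1$, which replaces $\kappa(t)$ by $\kappa(\phi t)$. For admissible $T$, the points $\theta(\phi t)$, $t\in T\cup\{0\}$, have norm at most $C\phi K$ and are centers of disjoint balls of radius $c\phi$.

Group these points by the nearest integer vector $k$. In each group at most one ball contains $k$, and for $k\ne0$ its center contributes at most $C\epsilon_k^{-2}$ to $S(K)$. For the other points, compare $1/\kappa$ with the average of $(\|\theta-k\|^2+\epsilon_k^2)^{-1}$ over the ball. In the group $k=0$, every $t\in T$ has $\|\theta(\phi t)\|\ge c\phi$, so $\epsilon_0$ can be replaced by $\phi$. This gives

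$$S(K)\le C\phi^{-p}\mathcal I(\phi)+C\sum_{0<|k|_\infty\le C\phi K}\big[\epsilon_k^{-2}+\phi^{-p}\mathcal I(\epsilon_k)\big],\tag{A.10}$$

where $\mathcal I(\epsilon)=\int_{[-1,1]^p}(\|\theta\|^2+\epsilon^2)^{-1}d\theta$. For $\epsilon\le1$ this integral is at most $C/\epsilon$, $C\log(2/\epsilon)$, or $C$, according as $p=1$, $p=2$, or $p\ge3$.

If $J=p+1$, take $\phi=c/K$ with $c$ so small that the sum in (A.10) is empty. Then $S(K)$ is $O(K^2)$ for $p=1$, $O(K^2\log K)$ for $p=2$, and $O(K^p)$ for $p\ge3$.

Since $r_n^*(J)$ is nonincreasing in $J$, three cases remain. In each, take $A$ badly approximable and $\phi=K^{-1/2}$, so that the sum in (A.10) extends to $N\asymp K^{1/2}$. The first term of (A.10) is then $O(K^p)$, and Lemma A5(ii) bounds the rest.

- For $(p,J)=(1,3)$, $\Sigma_2=O(N^2)$ and $\Sigma_1=O(N\log N)$, so $S(K)=O(K\log K)$.
- For $(p,J)=(1,4)$, $\Sigma_2=O(N\log N)$ and $\Sigma_1=O(N)$, so $S(K)=O(K)$.
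- For $(p,J)=(2,4)$, $\Sigma_2=O(N^4)$ and $\Sigma_{1/2}=O(N^2)$. Since $\mathcal I(\epsilon)\le C\epsilon^{-1/2}$, this gives $S(K)=O(K^2)$.

Choosing $K$ to balance $K^{-2s}$ with these bounds on $S(K)/n$ gives the stated orders. QED.
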